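\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal a priori bounds for Adam with coordinatewise\\ learning rates grow exponentially in the dimension}
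\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereich, Graeber, Jentzen, and Riekert proved that the Adam optimizer stays bounded on quadratic problems with diagonal Hessian and bounded data. Their bound for each coordinate is independent of the dimension. It remains valid if Adam's second moment is enlarged arbitrarily, which amounts to giving each coordinate its own bounded learning rate schedule. We study how far this estimate extends to non-diagonal Hessians, under the same assumption $\alpha^2<\beta$ on the decay parameters. Boundedness persists for every positive definite Hessian, and also for smooth strongly convex losses with bounded gradient noise. The constant, however, deteriorates. Suppose that the data may be noisy or that the maximal learning rate exceeds twice Adam's regularization parameter. Then for every $\kappa>1$ the optimal bound over Hessians with spectrum in $[1,\kappa]$ is exponential in the dimension. The lower and the upper exponential growth rates both equal $1+(\frac1{16}+o(1))(\kappa-1)^2$ as $\kappa\downarrow1$, and both are of order $\sqrt{\kappa/\ln\kappa}$ as $\kappa\to\infty$. For suitable Hessians, excursions of this size occur almost surely when the data are independent and uniformly distributed on a cube and the coordinate updates are masked by fair coin tosses. With one learning rate for all coordinates the bound is polynomial in the dimension.
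\end{abstract}

\tableofcontents

\section{Introduction}

The adaptive moment estimation (Adam) optimizer \cite{KB} is often used in a modified form, in which its update is damped by a different factor in each coordinate. AMSGrad \cite{RKK} does this by enlarging the second moment. Learning rate dropout \cite{LRD} and the masking schemes in \cite{Magma} do it by discarding randomly chosen parts of the update, while the moments continue to be updated. A basic question about any such method is how far its iterates can move away from the minimizer.

For quadratic problems with diagonal Hessian, Dereich, Graeber, Jentzen, and Riekert answer this for all such modifications at once. Their a priori bound for Adam \cite[Theorem~1.3]{DGJR} is derived from an estimate \cite[Proposition~2.8]{DGJR} in which the second moment may be replaced by any larger sequence. We show that this general estimate extends to every positive definite Hessian, but only at a cost which is exponential in the dimension. This happens even for Hessians that are arbitrarily close to the identity in operator norm. We determine the base of the exponential asymptotically for condition numbers near $1$, and up to a constant factor for large condition numbers.

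\subsection{The notion of the optimal a priori bound}\label{sub:notion}

We write $[d]=\{1,\dots,d\}$. We denote the standard basis of $\R^d$ by $e_1,\dots,e_d$ and the Euclidean norm and its operator norm by $\|\cdot\|$. For $\kappa\ge1$ let $\cH_{d,\kappa}$ be the set of symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$. In the whole article the parameters satisfy
\begin{equation}\label{eq:par}
\alpha\in[0,1),\qquad \beta\in(\alpha^2,1),\qquad \eps,\Gamma\in(0,\infty),\qquad \fc\in[0,\infty),
\end{equation}
and we put $K=[(1-\beta)(1-\alpha^2/\beta)]^{-1/2}\ge1$. As in \cite{DGJR}, the Adam optimizer is the sequence of maps $\Phi_n\colon(\R^d)^n\to\R^d$ with components
\begin{equation}\label{eq:Phi}
\Phi_n^{(i)}(g_1,\dots,g_n)=\frac{\sum_{k=1}^n\alpha_{n,k}\,g_k^{(i)}}{\eps+\big[\sum_{k=1}^n\beta_{n,k}\,|g_k^{(i)}|^2\big]^{1/2}},
\qquad
\alpha_{n,k}=\tfrac{(1-\alpha)\alpha^{n-k}}{1-\alpha^n},\quad
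\beta_{n,k}=\tfrac{(1-\beta)\beta^{n-k}}{1-\beta^n}.
\end{equation}

\begin{definition}[Optimal a priori bound]\label{def:B}
Let $H\in\cH_{d,\kappa}$. An Adam process for $H$ with learning rates $\gamma_n\in[0,\Gamma]^d$ and data $X_n\in[-\fc,\fc]^d$ is a sequence $\Theta\colon\N_0\to\R^d$ such that for all $n\in\N$
\begin{equation}\label{eq:adam}
\cG_n=H(\Theta_{n-1}-X_n)\qquad\text{and}\qquad
\Theta_n=\Theta_{n-1}-\diag(\gamma_n)\,\Phi_n(\cG_1,\dots,\cG_n).
\end{equation}
We denote by $\cB(H)$ the supremum of $\sup_n\|\Theta_n\|$ over all Adam processes for $H$ with $\|\Theta_0\|\le1$, and we put $\cB_{d,\kappa}=\sup_{H\in\cH_{d,\kappa}}\cB(H)$.
\end{definition}

The vector $\cG_n$ is the gradient of the loss $\theta\mapsto\frac12(\theta-X_n)^\top H(\theta-X_n)$. Mini-batches are included, since $X_n$ may be the average of a batch.

Up to the value of $\Gamma$, the methods in \eqref{eq:adam} are those of \cite[Proposition~2.8]{DGJR}. That result uses a scalar learning rate and the denominator $\eps+\sqrt{\mathfrak M_n}$, where $\mathfrak M_n$ is any number which dominates the uncorrected second moment. Such a method with scalar rates at most $\Gamma\sqrt{1-\beta}$ has the form \eqref{eq:adam}. Conversely, any rates $\gamma_n\in(0,\Gamma]^d$ arise from the constant scalar rate $\Gamma$ by enlarging the second moments. Admitting the rate $0$ does not change $\cB(H)$, because each iterate depends continuously on the rates. For diagonal $H$, applying \cite[Proposition~2.8]{DGJR} in each coordinate gives $\cB(H)\le C\sqrt d$, where $C$ depends only on \eqref{eq:par}.

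\subsection{A priori bounds for arbitrary Hessians}

For a positive definite matrix $H$ and for $\kappa>1$ let
\begin{equation}\label{eq:DS}
\cD(H)=\bigg(\frac{H_{11}H_{22}\cdots H_{dd}}{\det H}\bigg)^{1/2}
\qquad\text{and}\qquad
\cS(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.
\end{equation}
The first number is the defect in Hadamard's determinant inequality and equals $1$ exactly for diagonal $H$. The second is Specht's ratio \cite{Specht}.

\begin{theorem}[A priori bounds]\label{thm:upper}
Let $\kappa>1$ and $H\in\cH_{d,\kappa}$. Then $\cD(H)\le\cS(\kappa)^{d/2}$, and every Adam process for $H$ satisfies
\[
\sup_{n\in\N_0}\|\Theta_n\|\le\sqrt\kappa\,\Big(\|\Theta_0\|+\big(\fc+\tfrac{K\Gamma}{1-\alpha}\big)\,d^{3/2}\,\cD(H)\Big).
\]
\end{theorem}

Theorem~\ref{thm:upper} is proved in Subsection~\ref{sub:upper}. The learning rates need not be small, monotone, or comparable between coordinates. Proposition~\ref{prop:convex} gives an analogous bound, with $(1+\kappa)^{d/2}$ in place of $\cD(H)$, for smooth strongly convex losses with bounded gradient noise.

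\subsection{Lower bounds and sharp growth rates}

Our main result shows that the exponential factor in Theorem~\ref{thm:upper} cannot be avoided, and that its base $\sqrt{\cS(\kappa)}$ has the correct behaviour at both ends of the range of $\kappa$.

\begin{theorem}[Growth of the optimal a priori bound]\label{thm:main}
Assume \eqref{eq:par}, and assume that $\fc>0$ or $\Gamma>2\eps$. For $\kappa>1$ let
\[
\underline\rho(\kappa)=\liminf_{d\to\infty}(\cB_{d,\kappa})^{1/d}
\qquad\text{and}\qquad
\overline\rho(\kappa)=\limsup_{d\to\infty}(\cB_{d,\kappa})^{1/d}.
\]
These numbers do not depend on $\alpha,\beta,\eps,\Gamma,\fc$, and they have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa>1$ we have $1<\underline\rho(\kappa)\le\overline\rho(\kappa)\le\sqrt{\cS(\kappa)}$.
\item We have
\[
\lim_{\kappa\downarrow1}\frac{\ln\underline\rho(\kappa)}{(\kappa-1)^2}
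=\lim_{\kappa\downarrow1}\frac{\ln\overline\rho(\kappa)}{(\kappa-1)^2}=\frac1{16}.
\]
\item For every $\kappa\ge2$ we have
\[
10^{-3}\sqrt{\frac{\kappa}{\ln\kappa}}\le\underline\rho(\kappa)\le\overline\rho(\kappa)\le\sqrt{\frac{\kappa}{\ln\kappa}}.
\]
\end{enumerate}
\end{theorem}

The condition $\Gamma>2\eps$ holds for the default values $\Gamma=10^{-3}$ and $\eps=10^{-8}$ of \cite{KB}. Some condition of this kind is needed in the absence of noise: if $\fc=\alpha=0$ and $\Gamma\kappa\le2\eps$, then no step increases the loss.

Definition~\ref{def:B} takes a supremum over all learning rates and all data. The next result shows that the large excursions also occur for independent random masks and data. It also shows that suitable masks produce them from exact gradients.

\begin{theorem}[Excursions under masking]\label{thm:masks}
Let $\kappa>1$ and $1<\rho<\underline\rho(\kappa)$. For every sufficiently large $d$ there is a matrix $H\in\cH_{d,\kappa}$ for which the following holds for all parameters as in \eqref{eq:par}.
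\begin{enumerate}[label=(\roman*)]
\item Let $\fc>0$. Let all $\gamma_n$ and $X_n$ be independent, with $\gamma_n$ uniformly distributed on $\{0,\Gamma\}^d$ and $X_n$ uniformly distributed on $[-\fc,\fc]^d$. Then for every $\Theta_0\in\R^d$ we have $\limsup_{n\to\infty}\|\Theta_n\|\ge\fc\,\rho^d$ almost surely.
\item Let $\Gamma>2\eps$ and $X_n=0$ for all $n$. Then for Lebesgue almost every $\Theta_0\in\R^d$ there are $\gamma_n\in\{0,\Gamma\}^d$, $n\in\N$, such that $\sup_n\|\Theta_n\|\ge(\Gamma-2\eps)\,\rho^d$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:masks} are proved in Subsection~\ref{sub:final}. The proofs show that, for fixed parameters and fixed $\kappa$, the number $\cB(H)$ agrees up to a factor $O(\sqrt d)$ with a quantity $\cL(H)$ which involves no parameter of Adam. It is the maximal length of a Gauss--Seidel orbit when the coordinates may be relaxed in any order. A concrete example is the autoregressive covariance matrix
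\begin{equation}\label{eq:KMS}
H=(3+2\sqrt2)\big(2^{-|j-k|/2}\big)_{j,k\in[d]}\in\cH_{d,34}.
\end{equation}
For this matrix, under the assumptions of Theorem~\ref{thm:main}, $\cB(H)$ lies between constant multiples of $2^{d/2}$ and $d^{3/2}2^{d/2}$; see Proposition~\ref{prop:examples} and \eqref{eq:equiv}.

The lower bounds use the freedom of coordinatewise learning rates. With a common learning rate, Adam obeys a bound of order $\kappa d^{3/2}$ (Proposition~\ref{prop:scalar}), and we do not claim that a particular rule such as AMSGrad attains the exponential bound. The lower bounds concern suprema over all times, as does \cite[Theorem~1.3]{DGJR}, and we do not estimate how long it takes for an excursion to occur. We also leave open the exact values of $\underline\rho(\kappa)$ and $\overline\rho(\kappa)$ for a fixed $\kappa$, and whether they coincide.

\subsection{Literature review}

The closest results on Adam are \cite{DGJR} and the subsequent work of Dereich, Do, and Jentzen \cite{DDJ}. The latter proves pathwise a priori bounds for Adam on strongly convex stochastic problems, with gradient noise that may grow with the parameter, and deduces error estimates. Thus the qualitative content of Proposition~\ref{prop:scalar} is not new; we include it to exhibit the dependence on $d$. Examples in which Adam converges to a wrong point or escapes to infinity are given by Reddi, Kale, and Kumar \cite{RKK} and by Zhang, Chen, Shi, Sun, and Luo \cite{Zhang}. They already work in dimension one, whereas the effect studied here comes from the interaction of many coordinates.

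Aharoni, Duchet, and Wajnryb \cite{ADW} showed that successive projections onto finitely many hyperplanes stay bounded, whatever the order. Meshulam \cite{Mesh} extended this to relaxed projections onto affine subspaces, and Bauschke and Tran \cite{BT1,BT2} treated polyhedra and Hilbert spaces. G\"unt\"urk and Thao \cite{GT} proved that orbits of unrestricted products of projections onto finitely many linear subspaces have finite length, under a regularity condition which always holds in finite dimensions. The finiteness of $\cL(H)$ is therefore known, and the induction over sets of coordinates behind Lemma~\ref{lem:lyap} is in the spirit of these works. We are not aware of an earlier source for the determinant bound $\cL(H)\le d\,\cD(H)$ or for the growth rates in Theorem~\ref{thm:main}. By Lemma~\ref{lem:dual}, $\cL(H)$ is also the optimal constant in the theorem of \cite{ADW} for the $2d$ hyperplanes $\ip{x}{\nu_i}_H=\pm1$ considered there and the starting point $0$.

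\subsection{Structure of this article}

Section~\ref{sec:descent} proves a priori bounds for sequences whose coordinates move downhill up to a bounded error, and introduces $\cL(H)$. Section~\ref{sec:upper} applies these bounds to Adam. Section~\ref{sec:length} constructs matrices for which $\cL(H)$ is large. Section~\ref{sec:lower} transfers the lower bounds to Adam and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:masks}.

\section{A priori bounds for perturbed coordinatewise descent}\label{sec:descent}

The main results of this section are the determinant bound in Proposition~\ref{prop:det} and the a priori bound in Proposition~\ref{prop:descent}. Both rest on the following notion, in which a coordinate may move uphill only where the slope in that coordinate is small.

\subsection{A Lyapunov function built from partial minima}

\begin{definition}[Descent sequence]
Let $f\in C^1(\R^d,\R)$ and $\delta_1,\dots,\delta_d\ge0$. A finite or infinite sequence $x_0,x_1,\dots$ in $\R^d$ is a descent sequence for $f$ with tolerances $\delta_i$ if, for every $n\ge1$, the increment $v=x_n-x_{n-1}$ satisfies
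\begin{equation}\label{eq:descent}
v_i\,\partial_if(x)\le\delta_i|v_i|\qquad\text{for all $i\in[d]$ and all $x$ on the segment $[x_{n-1},x_n]$.}
\end{equation}
\end{definition}

If $f$ is strongly convex and $I\subseteq[d]$, then we write $x^I$ for the minimizer of $f$ on the affine space $x+\spn\{e_j:j\in I\}$, and we put $f_I(x)=f(x^I)$.

\begin{lemma}\label{lem:lyap}
Let $f\in C^1(\R^d,\R)$ be strongly convex, let $\delta_1,\dots,\delta_d\ge0$, and let $r_I\ge0$, $I\subseteq[d]$, satisfy $r_\emptyset=0$. Assume for all $x\in\R^d$, $I\subseteq[d]$, and $i\notin I$ that the two inequalities
\begin{equation}\label{eq:active}
2\big(f(x)-f_I(x)\big)\le r_I^2
\qquad\text{and}\qquad
2\big(f_I(x)-f_{I\cup\{i\}}(x)\big)\ge r_{I\cup\{i\}}^2-r_I^2
\end{equation}
together imply
\begin{equation}\label{eq:sign}
|\partial_if(x^I)|>|\partial_if(x^I)-\partial_if(x)|+\delta_i.
\end{equation}
Then every descent sequence with tolerances $\delta_i$ satisfies $f(x_n)\le f(x_0)+\frac12\max_Ir_I^2$ for all $n$.
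\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Each $f_I$ is convex and finite, hence continuous. Consider the continuous function
\[
V(x)=\max_{I\subseteq[d]}\big(f_I(x)+\tfrac12r_I^2\big).
\]
Let $x\in[x_{n-1},x_n]$ and $v=x_n-x_{n-1}$, and let $I$ attain the maximum at $x$. Comparing $I$ with $\emptyset$ and with $I\cup\{i\}$ gives \eqref{eq:active} for every $i\notin I$. By \eqref{eq:sign}, the number $\partial_if(x)$ then has the sign of $\partial_if(x^I)$ and modulus greater than $\delta_i$. Hence \eqref{eq:descent} forces $v_i\,\partial_if(x^I)\le0$. For $i\in I$ we have $\partial_if(x^I)=0$. Since $f_I(x+tv)\le f(x^I+tv)$, it follows that
\[
\limsup_{t\downarrow0}\frac{f_I(x+tv)-f_I(x)}t\le\ip{\nabla f(x^I)}{v}\le0.
\]
A set which does not attain the maximum at $x$ does not attain it near $x$. Thus the upper right Dini derivative of $V$ along each segment is nonpositive, and $V(x_n)\le V(x_{n-1})$. The claim follows from $f\le V\le f+\frac12\max_Ir_I^2$.
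\end{proof}

\subsection{Upper bounds for the length of Gauss--Seidel orbits}

Let $H$ be positive definite. We write $\ip xy_H=x^\top Hy$, denote the associated norm by $\|\cdot\|_H$, and put $f^H(x)=\frac12\|x\|_H^2$. The vectors $\nu_i=e_i/\sqrt{H_{ii}}$ satisfy $\|\nu_i\|_H=1$ and $\partial_if^H(x)=\sqrt{H_{ii}}\,\ip x{\nu_i}_H$. For $I\subseteq[d]$ let $Q_I$ be the $H$-orthogonal projection onto the $H$-orthogonal complement of $\{\nu_i:i\in I\}$. In particular,
\[
P_ix:=Q_{\{i\}}x=x-\ip x{\nu_i}_H\,\nu_i
\]
is the Gauss--Seidel step which minimizes $f^H$ in the $i$-th coordinate.

We recall the standard fact that the powers of the product $\prod_{i\in I}P_i$, taken in a fixed order, converge to $Q_I$. Indeed, the product is the identity on the range of $Q_I$. On $\spn\{\nu_i:i\in I\}$ it has norm less than $1$, because a vector whose norm it preserves is fixed by every factor.

\begin{definition}[Maximal orbit length]
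For $I\subseteq[d]$ and $u\in\R^d$ let $N_I(u)$ be the supremum of the lengths $\sum_{k=1}^n\|u_k-u_{k-1}\|_H$ of all finite orbits $u_0=u$, $u_k=P_{i_k}u_{k-1}$ with $i_1,\dots,i_n\in I$. We put
\[
\cL(H)=\sup_{\|u\|_H=1}N_{[d]}(u)\qquad\text{and}\qquad\cL_{d,\kappa}=\sup_{H\in\cH_{d,\kappa}}\cL(H).
\]
\end{definition}

\begin{lemma}\label{lem:dual}
Let $u_k=P_{i_k}u_{k-1}$ and $x_{k-1}=P_{i_k}x_k+b_k\nu_{i_k}$ for $k\in[n]$, where $b_k\in\R$. Then
\begin{equation}\label{eq:dual}
\ip{u_0}{x_0}_H=\ip{u_n}{x_n}_H+\sum_{k=1}^nb_k\ip{u_{k-1}}{\nu_{i_k}}_H
\qquad\text{and}\qquad
|\ip{u_{k-1}}{\nu_{i_k}}_H|=\|u_k-u_{k-1}\|_H.
\end{equation}
Moreover, let $\cZ$ be the set of points obtained from $0$ by finitely many maps $x\mapsto P_ix+b\nu_i$ with $i\in[d]$ and $|b|\le1$. Then $\cL(H)=\sup_{x\in\cZ}\|x\|_H$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The maps $P_i$ are self-adjoint for $\ip\cdot\cdot_H$. Therefore
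$\ip{u_{k-1}}{x_{k-1}}_H=\ip{u_k}{x_k}_H+b_k\ip{u_{k-1}}{\nu_{i_k}}_H$,
and summation gives the first identity. The second is the definition of $P_i$. Taking $x_n=0$ and maximizing over the numbers $b_k\in[-1,1]$ and over the orbit gives $N_{[d]}(u)=\sup_{x\in\cZ}\ip ux_H$. Now maximize over $u$.
\end{proof}

\begin{prop}[Determinant bound]\label{prop:det}
Every positive definite $H\in\R^{d\times d}$ satisfies $\cL(H)\le d\,\cD(H)$. If $\kappa>1$ and $H\in\cH_{d,\kappa}$, then $\cD(H)\le\cS(\kappa)^{d/2}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Along the segment from $x$ to $P_ix+b\nu_i$ only the $i$-th coordinate changes, and the functional $\ip\cdot{\nu_i}_H$ moves monotonically to the value $b$. Hence every point of $\cZ$ is the end of a descent sequence for $f=f^H$ with tolerances $\sqrt{H_{ii}}$ that starts at $0$.

Let $\cD_I$ be the value of $\cD$ on the principal submatrix of $H$ indexed by $I$, with $\cD_\emptyset=1$. Fix $\delta>1$ and put $r_I=\delta|I|\cD_I$. Let $i\notin I$ and $s=\|Q_I\nu_i\|_H\in(0,1]$. The formula for Gram determinants gives $\cD_{I\cup\{i\}}=\cD_I/s$. In particular $1\le\cD_I\le\cD(H)$ and $s\,r_{I\cup\{i\}}\ge r_I+\delta$. Moreover, $x^I=Q_Ix$ and
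\[
2\big(f(x)-f_I(x)\big)=\|x-Q_Ix\|_H^2,\qquad
2\big(f_I(x)-f_{I\cup\{i\}}(x)\big)=s^{-2}\ip{Q_Ix}{\nu_i}_H^2 .
\]
Suppose that \eqref{eq:active} holds. Its first part and $\|\nu_i-Q_I\nu_i\|_H=\sqrt{1-s^2}$ give
$|\ip{x-Q_Ix}{\nu_i}_H|\le\sqrt{1-s^2}\,r_I$. Its second part gives
\[
\ip{Q_Ix}{\nu_i}_H^2\ge(r_I+\delta)^2-s^2r_I^2\ge\big(\sqrt{1-s^2}\,r_I+\delta\big)^2 .
\]
As $\delta>1$, these two estimates imply \eqref{eq:sign} with $\delta_i=\sqrt{H_{ii}}$. Lemma~\ref{lem:lyap} now shows that $\|x\|_H\le\delta d\,\cD(H)$ for all $x\in\cZ$. Letting $\delta\downarrow1$ and using Lemma~\ref{lem:dual} proves the first claim.

The second claim is a consequence of Specht's inequality \cite{Specht}, whose proof we recall. Put $t=\ln\kappa/(\kappa-1)$. By concavity, $\ln\lambda\ge t(\lambda-1)$ for $\lambda\in[1,\kappa]$. With $A=d^{-1}\operatorname{tr}H$ we thus have $\ln\det H\ge dt(A-1)$, and also $\prod_iH_{ii}\le A^d$. Hence
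\begin{equation}\label{eq:specht}
\tfrac2d\ln\cD(H)\le\ln A-t(A-1)\le t-1-\ln t=\ln\cS(\kappa).\qedhere
\end{equation}
\end{proof}

\begin{prop}\label{prop:descent}
Let $\delta\ge0$. Every descent sequence for $f^H$ with tolerances $\delta\sqrt{H_{ii}}$ satisfies $\|x_n\|_H\le\|x_0\|_H+\delta\,\cL(H)$ for all $n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Fix $\delta'>\delta$. Let $C$ be the closed convex hull of $\delta'\cZ$, and let $\psi$ be the distance from $C$ in the norm $\|\cdot\|_H$. The function $\psi$ is convex and continuous. The maps $x\mapsto P_ix\pm\delta'\nu_i$ are affine and nonexpansive, and they map $C$ into $C$. So they do not increase $\psi$.

Let $x\in[x_{n-1},x_n]$ and $v=x_n-x_{n-1}$. If $v_i\ne0$ has sign $\sigma_i$, then \eqref{eq:descent} gives $\sigma_i\ip x{\nu_i}_H\le\delta<\delta'$. Hence the point $y_i=P_ix+\sigma_i\delta'\nu_i$ differs from $x$ by a positive multiple of $v_ie_i$. For small $t>0$ the point $x+tv$ is therefore a convex combination of $x$ and the points $y_i$, and so $\psi(x+tv)\le\psi(x)$. It follows that $\psi(x_n)\le\psi(x_0)\le\|x_0\|_H$. By Lemma~\ref{lem:dual} we have $\|x_n\|_H\le\psi(x_n)+\delta'\cL(H)$. Finally, let $\delta'\downarrow\delta$.
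\end{proof}

\section{A priori bounds for the Adam optimizer}\label{sec:upper}

In this section we show that Adam processes are descent sequences and deduce Theorem~\ref{thm:upper}. We then treat strongly convex losses and common learning rates. We use the well-known bound for the increments of Adam (cf., for example, \cite[Lemma~2.3]{DGJR}), which we recall in Lemma~\ref{lem:step}.

\subsection{A priori bounds for coordinatewise learning rates}\label{sub:upper}

\begin{lemma}\label{lem:step}
We have $|\Phi_n^{(i)}|\le K$ and
\begin{equation}\label{eq:moments}
\sum_{k=1}^n\alpha_{n,k}(n-k+1)\le\frac1{1-\alpha},\qquad
\sum_{k=1}^n\beta_{n,k}(n-k+1)^2\le\frac4{(1-\beta)^2}.
\end{equation}
In particular, if $\Theta$ satisfies the second equation in \eqref{eq:adam} with $\gamma_n\in[0,\Gamma]^d$ and arbitrary vectors $\cG_n$, then
\begin{equation}\label{eq:lag}
\|\Theta_{k-1}-x\|_\infty\le(n-k+1)K\Gamma\qquad\text{for all $k\in[n]$ and $x\in[\Theta_{n-1},\Theta_n]$.}
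\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The Cauchy--Schwarz inequality gives $|\Phi_n^{(i)}|^2\le\sum_k\alpha_{n,k}^2/\beta_{n,k}$. This is at most $K^2$, because $\alpha_{n,k}\le\alpha^{n-k}$ and $\beta_{n,k}\ge(1-\beta)\beta^{n-k}$. Summing the increments gives \eqref{eq:lag}. The sums in \eqref{eq:moments} are moments of geometric random variables conditioned to be at most $n$. They are bounded by the unconditioned moments $(1-\alpha)^{-1}$ and $(1+\beta)(1-\beta)^{-2}$.
\end{proof}

\begin{prop}\label{prop:upperL}
Every Adam process for $H\in\cH_{d,\kappa}$ satisfies
\[
\sup_{n}\|\Theta_n\|\le\sqrt\kappa\,\Big(\|\Theta_0\|+\big(\fc+\tfrac{K\Gamma}{1-\alpha}\big)\sqrt d\,\cL(H)\Big).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upperL}]
Let $x\in[\Theta_{n-1},\Theta_n]$ and $v=\Theta_n-\Theta_{n-1}$. By \eqref{eq:moments} and \eqref{eq:lag} we have $\sum_k\alpha_{n,k}\cG_k=H(x-z)$ for a vector $z$ with $\|z\|_\infty\le r:=\fc+K\Gamma/(1-\alpha)$. Equations \eqref{eq:Phi} and \eqref{eq:adam} show that $v_i\,(H(x-z))_i\le0$. Hence
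\[
v_i\,(Hx)_i\le|v_i|\,|(Hz)_i|\le|v_i|\sqrt{H_{ii}}\,\|z\|_H\le|v_i|\sqrt{H_{ii}}\,\sqrt{\kappa d}\,r .
\]
Apply Proposition~\ref{prop:descent} with $\delta=\sqrt{\kappa d}\,r$, and use $\|\cdot\|\le\|\cdot\|_H\le\sqrt\kappa\,\|\cdot\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Propositions~\ref{prop:upperL} and~\ref{prop:det}.
\end{proof}

\begin{prop}[Strongly convex losses]\label{prop:convex}
Let $f\colon\R^d\to\R$ be $1$-strongly convex with $\kappa$-Lipschitz gradient and minimizer $\vartheta$, and let $\sigma\ge0$. Let $\Theta$ satisfy the second equation in \eqref{eq:adam} with $\gamma_n\in[0,\Gamma]^d$ and $\|\cG_n-\nabla f(\Theta_{n-1})\|_\infty\le\sigma$. Then
\[
\sup_n\|\Theta_n-\vartheta\|\le\sqrt\kappa\,\|\Theta_0-\vartheta\|+\Big(\sigma+\frac{\kappa\sqrt d\,K\Gamma}{1-\alpha}\Big)\,d\,(1+\kappa)^{d/2}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
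Put $\delta=\sigma+\kappa\sqrt d\,K\Gamma/(1-\alpha)$. By \eqref{eq:moments} and \eqref{eq:lag} we have $\|\sum_k\alpha_{n,k}\cG_k-\nabla f(x)\|_\infty\le\delta$ for $x\in[\Theta_{n-1},\Theta_n]$. As in the previous proof, $\Theta$ is therefore a descent sequence for $f$ with all tolerances equal to $\delta$.

Fix $\delta'>\delta$ and put $r_I=\delta'|I|(1+\kappa)^{|I|/2}$. Let $i\notin I$. Since $\partial_jf(x^I)=0$ for $j\in I$, we have $\ip{\nabla f(x^I)}{x-x^I}=0$. The standard inequality $\|\nabla f(x)-\nabla f(y)\|^2\le2\kappa\,(f(x)-f(y)-\ip{\nabla f(y)}{x-y})$ for convex functions with $\kappa$-Lipschitz gradient \cite[Theorem~2.1.5]{Nesterov} thus yields
\[
|\partial_if(x)-\partial_if(x^I)|^2\le2\kappa\big(f(x)-f_I(x)\big).
\]
For $w\in\spn\{e_j:j\in I\cup\{i\}\}$, strong convexity gives $f(x^I+w)\ge f_I(x)+w_i\,\partial_if(x^I)+\frac12w_i^2$. Consequently,
\[
|\partial_if(x^I)|^2\ge2\big(f_I(x)-f_{I\cup\{i\}}(x)\big).
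\]
Finally, $r_{I\cup\{i\}}\ge\sqrt{1+\kappa}\,r_I+\delta'$ implies $r_{I\cup\{i\}}^2-r_I^2\ge(\sqrt\kappa\,r_I+\delta')^2$. So \eqref{eq:active} implies \eqref{eq:sign}, and Lemma~\ref{lem:lyap} gives
\[
\|\Theta_n-\vartheta\|^2\le2\big(f(\Theta_n)-f(\vartheta)\big)\le\kappa\|\Theta_0-\vartheta\|^2+r_{[d]}^2 .
\]
Take square roots and let $\delta'\downarrow\delta$.
\end{proof}

\subsection{A priori bounds for a common learning rate}

\begin{prop}\label{prop:scalar}
Let $\Theta$ be an Adam process for $H\in\cH_{d,\kappa}$ such that, for every $n$, all components of $\gamma_n$ are equal. Put $\Delta=\eps+\kappa\sqrt d\,\big(\fc+\frac{2K\Gamma}{1-\max\{\alpha,\beta\}}\big)$. Then $\sup_n\|\Theta_n\|\le\max\{\sqrt\kappa\,\|\Theta_0\|,\,10dK\Delta\}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Let $x\in[\Theta_{n-1},\Theta_n]$, $g=Hx$, and $\varphi=\Phi_n(\cG_1,\dots,\cG_n)$. By \eqref{eq:lag} we have $|\cG_k^{(i)}-g_i|\le\kappa\sqrt d\,(\fc+(n-k+1)K\Gamma)$. By \eqref{eq:moments} and Minkowski's inequality, the numerator of $\varphi_i$ differs from $g_i$ by at most $\Delta$, and its denominator is at most $|g_i|+\Delta$. If $|g_i|\ge3\Delta$, this gives $g_i\varphi_i\ge\frac12|g_i|$. Otherwise $g_i\varphi_i\ge-K|g_i|\ge\frac12|g_i|-5K\Delta$. Since $\sum_i|g_i|\ge\|Hx\|\ge\|x\|_H$, we obtain $\ip{Hx}{\varphi}\ge\frac12\|x\|_H-5dK\Delta$. So, along the polygonal path through the iterates, $\|x\|_H$ does not increase wherever it exceeds $10dK\Delta$.
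\end{proof}

\section{Lower bounds for the length of Gauss--Seidel orbits}\label{sec:length}

In this section we show that Proposition~\ref{prop:det} is close to optimal. Proposition~\ref{prop:examples} does so for a prescribed value of $\cD(H)$, and Propositions~\ref{prop:small} and~\ref{prop:large} do so for a prescribed condition number. All three use the recursion in Lemma~\ref{lem:rec}. We write
\[
\varrho(\kappa)=\liminf_{d\to\infty}(\cL_{d,\kappa})^{1/d}.
\]
The number $\cL_{d,\kappa}\ge1$ is nondecreasing in $\kappa$. It is also nondecreasing in $d$, as one sees by passing from $H$ to $\diag(H,1)$. To bound $\varrho(\kappa)$ from below it therefore suffices to consider all multiples of one dimension.

\subsection{A recursion along the Cholesky factorization}

Let $R$ be upper triangular with positive diagonal and columns $a_1,\dots,a_d$, and let $H=R^\top R$. Multiplying $H$ by a positive number does not change $\cL(H)$. Hence $\cL_{d,\kappa}\ge\cL(H)$ whenever $\|R\|^2\|R^{-1}\|^2\le\kappa$.

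For the rest of this section we work in the coordinates $Rx$. In these coordinates $\|\cdot\|_H$ becomes the Euclidean norm, and $Q_I$ becomes the orthogonal projection onto $\{a_i:i\in I\}^\perp$. Note that $a_1,\dots,a_k$ span the same space as $e_1,\dots,e_k$. We write $N_k=N_{[k]}$, $N_0=0$, and
\[
\zeta_k=N_k(e_k).
\]

\begin{lemma}\label{lem:rec}
For all $u\in\R^d$, $k\in[d]$, and $J\subseteq I\subseteq[d]$ we have
\begin{align}
N_I(u)&\ge N_J(u)+N_I(Q_Ju),\label{eq:super}\\
N_k(u)&\ge N_{k-1}(u)+|\ip u{e_k}|\,\zeta_k\ge\textstyle\sum_{j\le k}|\ip u{e_j}|\,\zeta_j,\label{eq:coord}\\
R_{kk}\,\zeta_k&\ge\|a_k\|+N_{k-1}(a_k).\label{eq:rec}
\end{align}
In particular, $\zeta_k\ge1+R_{kk}^{-1}\sum_{j<k}|R_{jk}|\,\zeta_j$ and $\cL(H)\ge\|(\zeta_1,\dots,\zeta_d)\|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The function $N_I$ is a supremum of seminorms, and it is finite by Proposition~\ref{prop:det}. So it is a continuous seminorm. It does not change when a vector orthogonal to all $a_i$, $i\in I$, is added to its argument.

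Take an orbit of $u$ with indices in $J$ and with length $\ell$, and continue it by cyclic sweeps through $J$. The points $u'$ reached after complete sweeps satisfy $N_I(u)\ge\ell+N_I(u')$ and converge to $Q_Ju$. This proves \eqref{eq:super}. The choice $I=[k]$, $J=[k-1]$ gives the first inequality in \eqref{eq:coord}, and induction gives the second.

Put $t=R_{kk}/\|a_k\|^2$, so that $P_ke_k=e_k-ta_k$ and $0<tR_{kk}\le1$. Starting an orbit with this step and then using \eqref{eq:coord}, we find
\[
\zeta_k\ge t\|a_k\|+N_k(e_k-ta_k)\ge t\|a_k\|+tN_{k-1}(a_k)+(1-tR_{kk})\,\zeta_k .
\]
Since $\zeta_k<\infty$, this is \eqref{eq:rec}. The last two assertions follow from \eqref{eq:rec} and from \eqref{eq:coord} with $u=a_k$ and with $u=(\zeta_1,\dots,\zeta_d)$.
\end{proof}

The lower bound for $\zeta_k$ involves only the absolute values of the entries of $R$. We may therefore use their signs to keep the condition number small.

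\begin{prop}\label{prop:examples}
\begin{enumerate}[label=(\roman*)]
\item For all $d\ge2$ and $D\ge1$ there is a positive definite $H\in\R^{d\times d}$ with $\cD(H)=D\le\cL(H)$.
\item The matrix $H$ in \eqref{eq:KMS} belongs to $\cH_{d,34}$ and satisfies $2^{(d-1)/2}\le\cL(H)\le d\,2^{(d-1)/2}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (i) put $s=D^{-1/(d-1)}$ and $a_1=e_1$. The columns $a_1,\dots,a_{k-1}$ determine the vector $w_{k-1}=\sum_{j<k}\zeta_je_j$. Let $a_k=\sqrt{1-s^2}\,w_{k-1}/\|w_{k-1}\|+se_k$. All columns are unit vectors, so $\cD(H)=s^{1-d}=D$. Lemma~\ref{lem:rec} gives $\zeta_k\ge s^{-1}\sqrt{1-s^2}\,\|w_{k-1}\|$, and hence $\|w_k\|\ge\|w_{k-1}\|/s$. Therefore $\cL(H)\ge\|w_d\|\ge D$.

For (ii) put $a_1=e_1$ and $a_k=(a_{k-1}+e_k)/\sqrt2$. Then $\ip{a_j}{a_k}=2^{-|j-k|/2}$ and $\cD(H)=2^{(d-1)/2}$, which gives the upper bound. By \eqref{eq:coord} and \eqref{eq:rec},
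\[
N_k(a_k)\ge N_{k-1}(a_k)+R_{kk}\zeta_k\ge2N_{k-1}(a_k)=\sqrt2\,N_{k-1}(a_{k-1}).
\]
Since $N_1(a_1)=1$, the lower bound follows. Finally, with $q=2^{-1/2}$, the Toeplitz matrix $(q^{|j-k|})$ has the symbol $(1-q^2)/|1-qz|^2$, $|z|=1$. Its spectrum thus lies in $[\frac{1-q}{1+q},\frac{1+q}{1-q}]$, and $\frac{1+q}{1-q}=3+2\sqrt2<\sqrt{34}$.
\end{proof}

\subsection{Lower bounds for condition numbers close to one}

The proof of Proposition~\ref{prop:examples}(i) indicates how to match the determinant bound: the moduli $|R_{jk}|$ should be proportional to $\zeta_j$, and so should decay exponentially in $k-j$. We approximate this profile by a step function and choose the signs from Hadamard matrices.

Let $\mathbb H=\{2^a12^b:a,b\in\N_0\}$. Hadamard matrices of orders $2$ and $12$ exist (see, for example, \cite{Paley}). Kronecker products thus provide for every $h\in\mathbb H$ an orthogonal $h\times h$ matrix $W_h$ with entries $\pm h^{-1/2}$. As $\log_212$ is irrational, its positive multiples are dense modulo $1$. Hence there are $h(t)\in\mathbb H$, $t>0$, with $h(t)/t\to1$ as $t\to\infty$.

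\begin{lemma}\label{lem:band}
Let $h\in\mathbb H$ and $s\in\N_0$. There is an orthogonal operator $G$ on $\ell^2(\Z)$ such that, for every $k\in\Z$, the $k$-th column of $G$ has exactly $h^2$ nonzero entries. They have modulus $1/h$ and lie in rows $j$ with $s<k-j\le s+h^2+h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $W$ act as $W_h$ on each block $\{bh,\dots,bh+h-1\}$, $b\in\Z$. Let $\Sigma$ be the permutation operator with $\Sigma e_{bh+l}=e_{(b-l)h+l}$ for $0\le l<h$. If $k$ lies in block $b$, then $\Sigma We_k$ has exactly one nonzero entry in each of the blocks $b-h+1,\dots,b$, and these entries have modulus $h^{-1/2}$. So $W\Sigma We_k$ has entries of modulus $1/h$ in all $h^2$ rows of these blocks and vanishes elsewhere. These rows $j$ satisfy $-h<k-j<h^2$. Let $G$ be $W\Sigma W$ followed by the shift $e_j\mapsto e_{j-s-h}$.
\end{proof}

\begin{lemma}\label{lem:criterion}
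Let $M$ be a power of $2$, let $h_1,\dots,h_M\in\mathbb H$, and put $s_r=\sum_{l=1}^r(h_l^2+h_l)$ for $0\le r\le M$. Let $\eta,\lambda>0$ satisfy
\begin{equation}\label{eq:criterion}
\eta\sum_{r=1}^Mh_r\,e^{-\lambda s_r}\ge1 .
\end{equation}
Then $\ln\varrho\big((1+\eta+\eta^2)^2\big)\ge\lambda/(2M)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Let $\xi_1,\dots,\xi_{2M}$ be the columns of $W_{2M}$, and fix $n\in\N$. For $r\in[M]$ take the operator of Lemma~\ref{lem:band} with parameters $h_r$ and $s_{r-1}$, and let $G_r$ be its submatrix with rows and columns in $[n]$. Then $\|G_r\|\le1$. Put
\[
B=\eta\sum_{r=1}^MG_r\otimes\xi_r\xi_{M+r}^\top\qquad\text{and}\qquad R=\Id+B .
\]
We index the coordinates by $(k,p)\in[n]\times[2M]$ in lexicographic order. Then $B$ is strictly upper triangular.

We first bound the condition number. The vectors $\xi_p$ are orthonormal, so $B^2=0$ and
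\[
(B+B^\top)^2=BB^\top+B^\top B=\eta^2\sum_{r=1}^M\big(G_rG_r^\top\otimes\xi_r\xi_r^\top+G_r^\top G_r\otimes\xi_{M+r}\xi_{M+r}^\top\big).
\]
The $2M$ terms on the right act on mutually orthogonal subspaces. Hence $\|B+B^\top\|\le\eta$ and $\|B^\top B\|\le\eta^2$, which gives $\|\Id\pm B\|^2\le1+\eta+\eta^2$. Since $R^{-1}=\Id-B$, we obtain $\|R\|^2\|R^{-1}\|^2\le(1+\eta+\eta^2)^2$.

Next we show by induction on $k$ that $\zeta_{(k,p)}\ge e^{\lambda(k-s_M)}$ for all $p$. For $k\le s_M$ this holds because $\zeta_{(k,p)}\ge1$. Let $k>s_M$. The matrices $G_r$ have disjoint supports. So for each $r$ the column $(k,p)$ of $B$ contains $2Mh_r^2$ entries of modulus $\eta/(2Mh_r)$ in rows $(j,p')$ with $s_{r-1}<k-j\le s_r$. Lemma~\ref{lem:rec}, the induction hypothesis, and \eqref{eq:criterion} give
\[
\zeta_{(k,p)}\ge\sum_{r=1}^M\eta\,h_r\,e^{\lambda(k-s_r-s_M)}\ge e^{\lambda(k-s_M)} .
\]
Thus $\cL(R^\top R)\ge e^{\lambda(n-s_M)}$ in dimension $2Mn$. Let $n\to\infty$.
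\end{proof}

\begin{prop}\label{prop:small}
We have $\liminf_{\kappa\downarrow1}(\kappa-1)^{-2}\ln\varrho(\kappa)\ge\frac1{16}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Define $\eta>0$ by $\kappa=(1+\eta+\eta^2)^2$, so that $\eta/(\kappa-1)\to\frac12$ as $\kappa\downarrow1$. Fix a power of two $M$ and put
\[
\ell_r=\frac12\ln\frac{M+2-r}{M+1-r}\quad(r\in[M])
\qquad\text{and}\qquad
A_M=\sum_{r=1}^M\sqrt{\ell_r}\,e^{-(\ell_1+\dots+\ell_r)} .
\]
Fix $A\in(0,A_M)$, and choose $\lambda=A^2\eta^2$ and $h_r=h(\sqrt{\ell_r/\lambda})$. As $\eta\downarrow0$ we have $\eta h_r\to\sqrt{\ell_r}/A$ and $\lambda s_r\to\ell_1+\dots+\ell_r$. The left side of \eqref{eq:criterion} therefore tends to $A_M/A>1$. Applying Lemma~\ref{lem:criterion} and then letting $A\uparrow A_M$, we get
\[
\liminf_{\kappa\downarrow1}\frac{\ln\varrho(\kappa)}{(\kappa-1)^2}\ge\frac{A_M^2}{8M}.
\]
Now $\ell_r\ge\frac1{2(M+2-r)}$ and $e^{-2(\ell_1+\dots+\ell_r)}=\frac{M+1-r}{M+1}$. Hence
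\[
A_M\ge\frac1{\sqrt{2(M+1)}}\sum_{j=1}^M\sqrt{\frac j{j+1}}=(1-o(1))\sqrt{\frac M2}\qquad\text{as }M\to\infty,
\]
and the claim follows.
\end{proof}

\subsection{Lower bounds for large condition numbers}

For large $\kappa$ we use groups of $m$ almost parallel columns. Each group has two auxiliary columns. They serve to turn each new column towards a direction from which long orbits are already known to start. The choice $m\approx\ln\kappa$ balances the cost of the auxiliary columns against the growth of the condition number with $m$.

\begin{lemma}\label{lem:fan}
Let $m\ge4$ be an integer and let $0<t\le\frac14$. Then $\varrho(210m/t^2)\ge(16t)^{-m/(m+2)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fan}]
Let $d=n(m+2)$. Name the standard basis vectors, in their natural order, $x_b,y_b,z_{b,1},\dots,z_{b,m}$ for $b=1,\dots,n$, and put $z_{0,m}=0$. Let the columns of $R$, in the same order, be
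\[
p_b=\sqrt m\,x_b,\qquad q_b=\sqrt m\,(x_b+y_b)+z_{b-1,m},\qquad a_{b,k}=x_b+t\,(y_b+z_{b,k})\quad(k\in[m]).
\]
Then $R$ is upper triangular with positive diagonal.

We first bound the condition number. Let $v=Rw$. Denote the coordinates of $w$ by $\pi_b,\chi_b,\omega_{b,k}$ and those of $v$ by $X_b,Y_b,Z_{b,k}$. With $\chi_{n+1}=0$ we have
\[
X_b=\sqrt m\,(\pi_b+\chi_b)+\sum_k\omega_{b,k},\qquad
Y_b=\sqrt m\,\chi_b+t\sum_k\omega_{b,k},\qquad
Z_{b,k}=t\,\omega_{b,k}+\mathbf 1_{\{k=m\}}\chi_{b+1}.
\]
The Cauchy--Schwarz inequality gives $\|v\|^2\le(3m+(m+1)(1+t^2))\|w\|^2\le5m\|w\|^2$. In the other direction, the identity $\sqrt m\,\chi_b-\chi_{b+1}=Y_b-\sum_kZ_{b,k}$ gives $\|\chi\|\le\frac{\sqrt m+1}{\sqrt m-1}\|v\|\le3\|v\|$. The equation for $Z$ then gives $\|\omega\|\le4\|v\|/t$, and the equation for $X$ gives $\|\pi\|\le\frac12\|v\|+\|\chi\|+\|\omega\|\le5\|v\|/t$. So $\|w\|^2\le42\|v\|^2/t^2$, and $\|R\|^2\|R^{-1}\|^2\le210m/t^2$.

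Let $\zeta_{b,k}$ be the number $\zeta_j$ whose index $j$ is the position of $z_{b,k}$. Fix $b$ and $k$, and let $N$ be the seminorm $N_{j-1}$ belonging to all columns before $a_{b,k}$. The projection of $a_{b,k}$ onto $q_b^\perp$ is
\[
u=a_{b,k}-\frac{\sqrt m\,(1+t)}{2m+1}\,q_b .
\]
By \eqref{eq:rec} and \eqref{eq:super} we have $t\,\zeta_{b,k}\ge N(a_{b,k})\ge N(u)$.

Suppose that $k=1$ and $b\ge2$. Then $|\ip u{z_{b-1,m}}|\ge1/(3\sqrt m)$, and \eqref{eq:coord} gives
\[
\zeta_{b,1}\ge\frac{\zeta_{b-1,m}}{3t\sqrt m}.
\]
Suppose next that $k\ge2$. Then $\ip u{y_b}\le t-\frac49(1+t)\le-\frac14$ and $\ip u{z_{b,k-1}}=0$. The columns $p_b$ and $a_{b,k-1}$ span the same plane as the orthogonal vectors $x_b$ and $y_b+z_{b,k-1}$. The projection $u'$ of $u$ onto the orthogonal complement of this plane satisfies $\ip{u'}{z_{b,k-1}}=-\frac12\ip u{y_b}\ge\frac18$. By \eqref{eq:super} we have $N(u)\ge N(u')$, and \eqref{eq:coord} gives
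\[
\zeta_{b,k}\ge\frac{\zeta_{b,k-1}}{8t}.
\]
Altogether, $\zeta_{b,m}\ge m^{-1/2}(8t)^{-m}\zeta_{b-1,m}\ge(16t)^{-m}\zeta_{b-1,m}$ for $b\ge2$. Hence $\cL(R^\top R)\ge(16t)^{-m(n-1)}$. Let $n\to\infty$.
\end{proof}

\begin{prop}\label{prop:large}
For all $\kappa\ge2$ we have $\varrho(\kappa)\ge10^{-3}\sqrt{\kappa/\ln\kappa}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Put $m=\lceil\ln\kappa\rceil\le2\ln\kappa$ and $t=15\sqrt{m/\kappa}$. If $m<4$ or $t>\frac14$, then $\kappa/\ln\kappa\le7200$, and the claim follows from $\varrho(\kappa)\ge1$. Otherwise Lemma~\ref{lem:fan} applies, and $210m/t^2\le\kappa$. Since $16t\ge\kappa^{-1/2}$, we have $(16t)^{2/(m+2)}\ge\kappa^{-1/(m+2)}\ge1/e$. Therefore
\[
\varrho(\kappa)\ge\frac{(16t)^{2/(m+2)}}{16t}\ge\frac1{240\,e}\sqrt{\frac\kappa m}\ge\frac1{240\sqrt2\,e}\sqrt{\frac\kappa{\ln\kappa}},
\]
and $240\sqrt2\,e<1000$.
\end{proof}

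\section{Lower bounds for the Adam optimizer}\label{sec:lower}

In this section we show that Adam with masked updates can imitate the maps $x\mapsto P_ix+b\nu_i$ from Lemma~\ref{lem:dual}, with a prescribed sign of $b$. The offset $b$ comes either from the data or, for exact gradients, from an oscillation of period two. This leads to Proposition~\ref{prop:lowerL}, which we then combine with Sections~\ref{sec:descent}--\ref{sec:length}.

\subsection{Asymptotic analysis for a single coordinate}

\begin{lemma}\label{lem:1d}
Let $\epsilon>0$ and $p=\max\{0,\frac\Gamma2-\epsilon\}$. Let $\tau(y)=y-\Gamma y/(\epsilon+|y|)$, and let $y_{k+1}=\tau(y_k)$ with $y_0\in\R$. Then $\limsup_k\sigma y_k\ge0$ for both $\sigma\in\{-1,1\}$. If $y_k\neq0$ for all $k$, then $\limsup_k\sigma y_k=p$ for both $\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
If some $y_k$ vanishes, then all later ones do. So assume that $s_k=|y_k|>0$ for all $k$. We have $s_{k+1}=\phi(s_k)$ with $\phi(s)=s\,|s+\epsilon-\Gamma|/(s+\epsilon)$. If $p=0$, then $\phi(s)<s$ for all $s>0$, and hence $s_k\to0$.

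Let $p>0$ and put $\bar s=\Gamma-\epsilon>2p$. For $s\in[0,\bar s]$ we have
\[
\phi(s)-s=\frac{2s(p-s)}{s+\epsilon}\qquad\text{and}\qquad\phi(s)+s-2p=\frac{2\epsilon(s-p)}{s+\epsilon}.
\]
For $s>\bar s$ we have $\phi(s)-s<0<\phi(s)+s-2p$. Multiplying the two expressions shows that $|\phi(s)-p|<|s-p|$ for all $s\notin\{0,p\}$. So $|s_k-p|$ converges, and every limit point of $(s_k)$ lies in $\{0,p\}$. It follows that $s_k\to0$ or $s_k\to p$. The first case is impossible, because $\phi(s)>s$ on $(0,p)$. Thus $s_k\to p<\bar s$. Since $\tau$ reverses the sign of $y$ when $0<|y|<\bar s$, the signs of the $y_k$ eventually alternate.
\end{proof}

\subsection{Excursions of Adam with masked updates}

Fix $H\in\cH_{d,\kappa}$, and note that $H_{ii}\ge1$. For $i\in[d]$ and $z\in[-\fc,\fc]$ define the continuous map
\[
T_{i,z}(x)=x-\frac{\Gamma g}{\eps+|g|}\,e_i,\qquad\text{where }g=\big(H(x-ze_i)\big)_i .
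\]
Let $\mathcal F$ be the set of all nonempty finite compositions of these maps. Every $x$ can be written uniquely as $x=P_ix+(z+y)e_i$ with $y\in\R$, and then $g=H_{ii}y$. Hence $T_{i,z}$ leaves $P_ix$ unchanged and acts on $y$ as the map $\tau$ of Lemma~\ref{lem:1d} with $\epsilon=\eps/H_{ii}\le\eps$.

\begin{lemma}\label{lem:steer}
If $\fc>0$, put $b=\fc/2$. If $\fc=0$, assume that $\Gamma>2\eps$ and put $b=(\Gamma-2\eps)/4$. There is a set $\cU\subseteq\R^d$ of full Lebesgue measure, equal to $\R^d$ if $\fc>0$, with the following property. For all $x\in\cU$ and $\ell<\cL(H)$ there is $F\in\mathcal F$ with $\|F(x)\|_H>b\ell$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
If $\fc=0$, let $\cU$ be the set of all $x$ such that no coordinate of $Hx$, or of $HF(x)$ for any $F\in\mathcal F$, vanishes. The function $\tau$ is continuously differentiable, and $\tau'(y)=1-\Gamma\epsilon/(\epsilon+|y|)^2$ has at most two zeros. So $T_{i,0}$ is a local diffeomorphism outside two hyperplanes, and preimages of null sets under $T_{i,0}$ are null. Since $\mathcal F$ is countable in this case, $\cU$ has full measure. In both cases $\cU$ is invariant under $\mathcal F$.

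Let $x\in\cU$, $i\in[d]$, and $\sigma\in\{-1,1\}$. By Lemma~\ref{lem:1d}, some positive power of $T_{i,\sigma\fc}$ maps $x$ to $P_ix+\sigma te_i$ with $t\ge b$. Here we use the first assertion of that lemma if $\fc>0$. If $\fc=0$, we use the second assertion together with $p\ge2b$. As $H_{ii}\ge1$, the image has the form
\begin{equation}\label{eq:imitate}
P_ix+\sigma t'\nu_i\qquad\text{with }t'\ge b .
\end{equation}

Choose an orbit $u_k=P_{i_k}u_{k-1}$, $k\in[n]$, with $\|u_0\|_H=1$ and with length at least $\ell'$ for some $\ell'>\ell$. After appending cyclic sweeps through $[d]$ we may assume that $\|u_n\|_H\|x\|_H<b(\ell'-\ell)$. Put $x_n=x$. For $k=n,\dots,1$ obtain $x_{k-1}$ from $x_k$ by \eqref{eq:imitate}, with $i=i_k$ and with a sign $\sigma$ such that $\sigma\ip{u_{k-1}}{\nu_{i_k}}_H\ge0$. Then $x_0=F(x)$ for some $F\in\mathcal F$, and \eqref{eq:dual} gives
\[
\|x_0\|_H\ge\ip{u_0}{x_0}_H\ge b\ell'-\|u_n\|_H\|x\|_H>b\ell .\qedhere
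\]
\end{proof}

We now write \eqref{eq:adam} as a one-step recursion. Its state is a tuple $(\theta,M,V,\mathsf a,\mathsf b)$ in the space $E=\R^d\times\R^d\times[0,\infty)^d\times[0,1]^2$. Given a control $(\gamma,X)$, put $g=H(\theta-X)$ and define the next state by
\begin{equation}\label{eq:state}
\begin{gathered}
M'=\alpha M+(1-\alpha)g,\qquad V_i'=\beta V_i+(1-\beta)g_i^2,\qquad \mathsf a'=\alpha\mathsf a,\qquad\mathsf b'=\beta\mathsf b,\\
\theta_i'=\theta_i-\gamma_i\,\frac{M_i'/(1-\mathsf a')}{\eps+[V_i'/(1-\mathsf b')]^{1/2}} .
\end{gathered}
\end{equation}
The next state depends continuously on the state and the control. Starting from $(\Theta_0,0,0,1,1)$ with the controls $(\gamma_n,X_n)$ reproduces \eqref{eq:adam}.

\begin{lemma}\label{lem:sim}
Let $F\in\mathcal F$ and $\eta>0$. From every state in $E$ with position $\theta$, some nonempty finite sequence of controls in $\{0,\Gamma\}^d\times[-\fc,\fc]^d$ leads to a position within distance $\eta$ of $F(\theta)$.
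\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
First let $F=T_{i,z}$. Apply the control $(0,ze_i)$ exactly $j$ times, and then apply $(\Gamma e_i,ze_i)$ once. The gradient equals $g=H(\theta-ze_i)$ in all these steps. As $j\to\infty$, the values of $M_i',V_i',\mathsf a',\mathsf b'$ in the last step converge to $g_i,g_i^2,0,0$. So the final position converges to $T_{i,z}(\theta)$.

For $F=F'\circ T_{i,z}$ we argue by induction on the number of factors. By the first part and the continuity of $F'$ we can reach a position $\theta'$ with $\|F'(\theta')-F(\theta)\|<\eta/2$. Now apply the induction hypothesis to $F'$, to $\eta/2$, and to the state just reached.
\end{proof}

\begin{prop}\label{prop:lowerL}
Let $H\in\cH_{d,\kappa}$.
\begin{enumerate}[label=(\roman*)]
\item Let $\fc>0$, and let $\gamma_n$ and $X_n$ be distributed as in Theorem~\ref{thm:masks}(i). Then for every $\Theta_0\in\R^d$ we have $\limsup_n\|\Theta_n\|\ge\fc\,\cL(H)/(2\sqrt\kappa)$ almost surely.
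\item Let $\Gamma>2\eps$, let $X_n=0$ for all $n$, and let $\ell<\cL(H)$. Then for almost every $\Theta_0\in\R^d$ there are $\gamma_n\in\{0,\Gamma\}^d$ such that $\sup_n\|\Theta_n\|>(\Gamma-2\eps)\,\ell/(4\sqrt\kappa)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lowerL}]
Item (ii) follows from Lemmas~\ref{lem:steer} and~\ref{lem:sim} with $\fc=0$, and from $\|\cdot\|_H\le\sqrt\kappa\,\|\cdot\|$.

For (i) fix $\ell<\cL(H)$, and let $O\subseteq E$ be the open set of states with $\|\theta\|_H>\fc\ell/2$. By the same two lemmas, every state can be steered into $O$ by a nonempty finite sequence of controls. By continuity of \eqref{eq:state}, the same masks lead into $O$ from all nearby states and for all nearby data in the cube. The event that the next random masks are these masks, and that the next random data are this close, has positive probability.

By Theorem~\ref{thm:upper} the positions and the gradients are bounded by deterministic constants. So the state stays in a deterministic compact subset of $E$. Cover this set by finitely many of the neighbourhoods just described. We obtain $J\in\N$ and $q>0$ such that, at every time and conditionally on the past, the process visits $O$ within the next $J$ steps with probability at least $q$. The probability of avoiding $O$ during $jJ$ given consecutive steps is then at most $(1-q)^j$. Hence $O$ is almost surely visited infinitely often. Let $\ell\uparrow\cL(H)$ along a sequence.
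\end{proof}

\subsection{Growth rates of the optimal a priori bounds}\label{sub:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b>0$ be as in Lemma~\ref{lem:steer}. Propositions~\ref{prop:upperL} and~\ref{prop:lowerL} and the inequality $\cL(H)\ge1$ show for every $H\in\cH_{d,\kappa}$ that
\begin{equation}\label{eq:equiv}
\frac b{\sqrt\kappa}\,\cL(H)\le\cB(H)\le\sqrt{\kappa d}\,\Big(1+\fc+\frac{K\Gamma}{1-\alpha}\Big)\cL(H).
\end{equation}
Therefore $\underline\rho(\kappa)=\varrho(\kappa)$ and $\overline\rho(\kappa)=\limsup_d(\cL_{d,\kappa})^{1/d}$, and neither depends on the parameters in \eqref{eq:par}. Proposition~\ref{prop:det} gives $\overline\rho(\kappa)\le\sqrt{\cS(\kappa)}$. By Proposition~\ref{prop:small} we have $\varrho(\kappa)>1$ for all $\kappa>1$ close to $1$, and hence, by monotonicity, for all $\kappa>1$. This proves (i).

Recall from \eqref{eq:specht} that $\ln\cS(\kappa)=t-1-\ln t$ with $t=\ln\kappa/(\kappa-1)\in(0,1)$. As $\kappa\downarrow1$ we have $1-t\sim(\kappa-1)/2$, and so $\frac12\ln\cS(\kappa)\sim(\kappa-1)^2/16$. Together with Proposition~\ref{prop:small} this proves (ii). Finally, $\cS(\kappa)\le1/t\le\kappa/\ln\kappa$. Together with Proposition~\ref{prop:large} this proves (iii).
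\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:masks}]
Since $\rho<\underline\rho(\kappa)=\varrho(\kappa)$, for every sufficiently large $d$ there is $H\in\cH_{d,\kappa}$ with $\cL(H)>4\sqrt\kappa\,\rho^d$. Both assertions follow from Proposition~\ref{prop:lowerL}, where we take $\ell=4\sqrt\kappa\,\rho^d$ in item (ii).
\end{proof}

\end{document}
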